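# Sharp Multiplicity Bounds for Robinson Stable Variational Systems with Nonpolyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the number of local solutions of a Robinson stable system $p\in F(x)+N_K(x)$ can grow with the number $N$ of its inequality constraints. Here $F$ is smooth and $K=\mathbb R^{n_0}\times K_0\times\mathbb R^N_+$, where $K_0$ is a fixed closed convex semialgebraic $C^2$-cone reducible set. The parameter ranges over a convex set with nonempty interior whose normal cone at the reference point has dimension $k\ge1$. The number of solutions is $O(N^{\lfloor (k-1)/2\rfloor})$. Our main result is that this order is attained for every $k\ge3$, with $F$ linear and a suitable cone $K_0$ depending only on $k$. For larger fixed $k$, the number is also unbounded when $K_0$ is a suitable fixed power of any nonpolyhedral closed convex semialgebraic cone. Two three-dimensional Lorentz cones and $k=7$ suffice.

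## 1. Introduction and Discussion

We consider *parametric variational systems*
$$p\in F(x)+N_K(x),\qquad x\in\mathbb R^n,\quad p\in P\subset\mathbb R^n,\tag{1.1}$$
where $F$ is continuously differentiable and $N_K$ is the normal cone mapping of a closed convex set $K$. Karush–Kuhn–Tucker (KKT) systems of nonlinear and conic programs with canonical perturbations have this form. Let $\Gamma(p)$ be the solution set, and fix $\bar p\in P$ and $\bar x\in\Gamma(\bar p)$. We regard (1.1) as the constraint system $g(p,x):=(x,p-F(x))\in\operatorname{gph}N_K$.

**Definition 1.1 (Robinson stability).** System (1.1) is *Robinson stable* at $(\bar p,\bar x)$ if, for some $\kappa\ge0$,
$$\operatorname{dist}(x;\Gamma(p))\le\kappa\operatorname{dist}(g(p,x);\operatorname{gph}N_K)$$
for all $x$ near $\bar x$ and all $p\in P$ near $\bar p$.

The property originates in [12]. Gfrerer and Mordukhovich [6] gave verifiable conditions for it that allow $\bar p$ to lie on the boundary of $P$, and deduced from it the Lipschitz-like property of $\Gamma$ relative to $P$. For related criteria see [1, 7].

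When $\bar p\in\operatorname{int}P$, this conclusion improves to local uniqueness. Dontchev and Rockafellar [5] proved this for polyhedral $K$ (see also [8]), and Ma and Sun [9] for $C^2$-cone reducible $K$. For restricted parameters uniqueness fails: the KKT system in [6, Example 5.3] is Robinson stable with three solutions. We ask how far from uniqueness such systems can be.

Throughout, $P$ is convex with nonempty interior. Its *rank* at $\bar p$ is
$$k:=\dim\operatorname{span}N_P(\bar p).$$
For polyhedral $P$, this is the number of linearly independent active constraints on the parameter. Any bound must depend on $k$, since $F(x)=-x$, $K=\mathbb R^k_+$, $P=-K$ gives a Robinson stable system with $2^k$ solutions. We therefore fix $k$ and let $N$ grow in
$$K=\mathbb R^{n_0}\times K_0\times\mathbb R^N_+,\tag{1.2}$$
where $K_0$ is fixed, semialgebraic and $C^2$-cone reducible. For $k\ge1$, the worst growth over such $K_0$ turns out to be exactly of order
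$$N^{\lfloor (k-1)/2\rfloor}.$$
Thus the number of solutions is bounded independently of $N$ for $k\le2$, and need not be for any $k\ge3$. We know of no published example in which it is unbounded while $k$ and $K_0$ stay fixed.

Section 2 collects the tools. Section 3 derives the upper bound from McMullen's theorem on the faces of polytopes [10]. It first shows that the number of solutions is constant on $\operatorname{int}P$ near $\bar p$, a phenomenon known for Lipschitzian linear complementarity problems from Stone [14].

Section 4 contains the main result, the matching lower bound. The examples have linear $F$, use a cone $K_0$ built for the purpose, and satisfy the first-order conditions of [6]. Section 5 obtains unbounded growth for standard cones at larger values of $k$. Section 6 lists what remains open.

## 2. Preliminaries from Variational Analysis

Let $\Pi_K$ be the projection onto $K$. Robinson's *normal map* [13] is
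$$f(z):=F(\Pi_Kz)+z-\Pi_Kz .$$
The projection maps $f^{-1}(p)$ bijectively onto $\Gamma(p)$, with inverse $x\mapsto x+p-F(x)$. Put $\bar z:=\bar x+\bar p-F(\bar x)$.

**Lemma 2.1 (Robinson stability via the normal map).** *System (1.1) is Robinson stable at $(\bar p,\bar x)$ if and only if, for some $\kappa\ge1$,*
$$\operatorname{dist}(z;f^{-1}(p))\le\kappa\|f(z)-p\|\quad\text{for all }z\text{ near }\bar z\text{ and }p\in P\text{ near }\bar p.\tag{2.1}$$

*Proof.* Assume Robinson stability and put $x=\Pi_Kz$. Since $(x,z-x)\in\operatorname{gph}N_K$, some $x'\in\Gamma(p)$ satisfies $\|x'-x\|=O(\|f(z)-p\|)$. Then $z'=x'+p-F(x')$ lies in $f^{-1}(p)$, and (2.1) follows from
$$z'-z=(x'-x)-(F(x')-F(x))+(p-f(z)).$$

Conversely, let $(x_1,x_1^*)\in\operatorname{gph}N_K$ be nearest to $g(p,x)$, at distance $\rho$. For $z=x_1+x_1^*$ we have $\|f(z)-p\|=O(\rho)$. By (2.1), some $z'\in f^{-1}(p)$ is within $O(\rho)$ of $z$, and so $\|\Pi_Kz'-x\|=O(\rho)$. ∎

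Call a locally Lipschitz map $h:\mathbb R^n\to\mathbb R^n$ *regular* at $z$ if $\|h(z')-h(z'')\|\ge c\|z'-z''\|$ near $z$ for some $c>0$. By invariance of domain, this means that $h$ is a local homeomorphism with Lipschitz inverse.

A closed convex set is *$C^2$-cone reducible* [3] if, near each of its points, it is the preimage of a pointed closed convex cone under a $C^2$ submersion sending that point to $0$. Examples are polyhedra, semidefinite cones, pointed cones with $C^2$ boundary away from the origin, and products of these. The next result is needed only in Section 3.

**Theorem 2.2 (Ma and Sun [9]).** *Let $K$ be $C^2$-cone reducible and let $F$ be continuously differentiable. If $(F+N_K)^{-1}$ is Lipschitz-like around a point of its graph, then it has a single-valued Lipschitz localization there.*

For such $K$, the map $f$ is therefore regular at $z_0$ whenever the inequality in (2.1) holds for all $(z,p)$ near $(z_0,f(z_0))$. Indeed, Lemma 2.1 with $P=\mathbb R^n$ and [6, Theorem 5.1] supply the Lipschitz-like property.

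Finally, write $z^\pm=\max\{\pm z,0\}$ for $z\in\mathbb R^I$. Suppose that a square map $h(w,z)$ is a $C^1$ function of $(w,z^+,z^-)$. For $R\subset I$, define $h_R$ by replacing $(z_i^+,z_i^-)$ with $(z_i,0)$ for $i\in R$ and with $(0,-z_i)$ otherwise. We call $\det\nabla h_R$ the *cell determinant* of $R$, and call $R$ *active* if $\{i\mid z_i>0\}\subset R\subset\{i\mid z_i\ge0\}$.

**Lemma 2.3 (regularity from cell determinants).** *If the determinants of all active cells at a point have the same nonzero sign, then $h$ is regular there.*

*Proof.* In each matrix of the Clarke generalized Jacobian, the column of $z_i$ is a convex combination of the two one-sided partial derivatives. By multilinearity, its determinant is a convex combination of active cell determinants. All these matrices are thus nonsingular, and Clarke's inverse function theorem [4] applies. ∎

## 3. Upper Bound on the Number of Solutions

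Let $T:=T_P(\bar p)$ and $T_0:=T\cap(-T)$, so that $T_0$ has codimension $k$. If $K$ is semialgebraic, then $\Pi_K$ is Lipschitz and semialgebraic, and hence directionally differentiable. In that case put $f_0:=f'(\bar z;\cdot)$.

**Proposition 3.1 (multiplicity via the linearization).** *Let $K$ be semialgebraic and $C^2$-cone reducible, and let (1.1) be Robinson stable at $(\bar p,\bar x)$. Then there are an integer $d\ge1$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$ such that $\Gamma(p)\cap U$ has exactly $d$ points for $p\in V\cap\operatorname{int}P$, and at most $d$ points for $p\in V\cap P$. These points tend to $\bar x$ as $p\to\bar p$. For each $w\in\operatorname{int}T$, the set $f_0^{-1}(w+T_0)$ has exactly $d$ connected components.*

We call $d$ the *multiplicity* of the system.

*Proof.* Shift the variables so that $\bar z=\bar p=0$. Let (2.1) hold for $\|z\|,\|p\|<4\rho$, and set
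$$\Omega:=\{p\in\operatorname{int}P\mid\|p\|<\rho/(2\kappa)\}.$$
By Theorem 2.2, $f$ is regular at every $z$ with $\|z\|<4\rho$ and $f(z)\in\Omega$. Its local inverse is $\kappa$-Lipschitz by (2.1).

If also $\|z\|\le2\rho$, every segment in $\Omega$ starting at $f(z)$ lifts uniquely to a path from $z$ of length less than $\rho$. Since $\Omega$ is convex, the usual monodromy argument gives a $\kappa$-Lipschitz right inverse of $f$ on $\Omega$ passing through $z$. Two such right inverses that agree at one point coincide. There are finitely many, because a fiber over $\Omega$ meets the ball $\|z\|\le3\rho$ in a compact discrete set.

Extend these maps to $\operatorname{cl}\Omega$, and let $s_1,\dots,s_d$ be those that vanish at $0$. For small $p\in\Omega$, the small solutions of $f(z)=p$ are exactly the distinct points $s_i(p)$. By (2.1), a small solution for a small $p\in P$ is a limit of solutions for parameters in $\Omega$, so it is also some $s_i(p)$. This proves the assertions about $\Gamma$.

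Along a sequence $t\downarrow0$, the maps $v\mapsto s_i(tv)/t$ converge locally uniformly on $\operatorname{int}T$ to Lipschitz right inverses $\sigma_i$ of $f_0$. If $f_0(z)=v\in\operatorname{int}T$, then (2.1) gives $\min_i\|tz-s_i(tv)\|=o(t)$. Hence $z=\sigma_i(v)$ for some $i$.

Suppose that $\sigma_i(v)=\sigma_j(v)$ with $i\ne j$. The segment from $s_i(tv)$ to $s_j(tv)$ has length $o(t)$, so $f$ maps it into $\Omega$ for small $t$. The conditions $z=s_l(f(z))$ then partition this segment into finitely many closed sets, at least two of them nonempty. This is impossible. Thus $f_0^{-1}(w+T_0)$ is the disjoint union of the closed connected sets $\sigma_i(w+T_0)$. ∎

**Theorem 3.2 (upper bound on the multiplicity).** *Let $K_0$ be a closed convex semialgebraic $C^2$-cone reducible set, and let $k\ge1$. There is a constant $c(K_0,k)$ such that every Robinson stable system (1.1) with $K$ as in (1.2), $N\ge1$, and $P$ of rank $k$ has multiplicity*
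$$d\le c(K_0,k)\,N^{\lfloor(k-1)/2\rfloor}.$$

*Proof.* Let $Q:\mathbb R^n\to\mathbb R^k$ be linear with kernel $T_0$. Splitting the argument according to (1.2), we have
$$Qf_0(u,\zeta,z)=A_0u+\psi(\zeta)+\sum_{i=1}^N(a_iz_i^++b_iz_i^-),\qquad\psi(\zeta)=A_1\Pi'_{K_0}(\bar\zeta;\zeta)+A_2\zeta,$$
for some matrices $A_j$ and vectors $a_i,b_i\in\mathbb R^k$. By Proposition 3.1, the set $\mathcal S=\{Qf_0=Qw\}$ has $d$ components.

Take a point of $\mathcal S$. Keeping $u$, $\zeta$ and a closed orthant containing $z$ fixed, Carathéodory's theorem gives a point of $\mathcal S$ with at most $k$ nonzero coordinates $z_i$. The segment between the two points lies in $\mathcal S$. Hence every component meets at least a fraction $2^{-k}$ of the closed orthants, and some orthant meets at least $2^{-k}d$ components. Let $\mathcal S'$ be the part of $\mathcal S$ in that orthant.

The projection of $\mathcal S'$ to the $\zeta$-space is
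$$Z=\{\zeta\mid Qw-\psi(\zeta)\in D\},$$
where $D\subset\mathbb R^k$ is the sum of a subspace and a cone with $N$ generators. The fibers of this projection are convex. It has a continuous section, because the least-norm solution of a consistent linear inequality system depends continuously on the right-hand side. Therefore $Z$ has at least $2^{-k}d$ components.

Modulo its lineality space, $D$ is trivial or is the cone over a polytope of dimension at most $k-1$ with at most $N$ vertices. Pulling the vertices triangulates the boundary of this polytope into the boundary complex of a simplicial polytope. By the upper bound theorem [10], that complex has $O(N^{\lfloor(k-1)/2\rfloor})$ facets. Joining them to an interior point expresses $D$ as a union of that many cones $D'$, each with at most $2k$ generators.

The sets $\{\zeta\mid Qw-\psi(\zeta)\in D'\}$ belong to one semialgebraic family, parameterized by $\bar\zeta$, $A_1$, $A_2$, $Qw$ and the generators. The number of components in such a family is uniformly bounded [2, §9.3], here in terms of $K_0$ and $k$. Summing over $D'$ completes the proof. ∎

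**Remark 3.3 (role of curvature).** If $K_0$ is polyhedral, then $\psi$ is piecewise linear and $Z$ is a union of boundedly many convex sets. Growth in $N$ therefore requires a nonpolyhedral $K_0$.

## 4. Systems Attaining the Bound

We arrange the inequality variables in $r$ groups and view each group as a measure on a grid. A variance inequality forces each measure to concentrate near one node, which splits the solutions into about $N^r$ pieces. The difficulty is to keep every piece regular while all but $2r+1$ equations are perturbed arbitrarily. We achieve this by a polynomial correction in the moments, which the cone $K_0$ makes available through linear equations.

Put $\mathcal H_k:=\mathbb R^{n-k}\times\{0\}^{k-1}\times\mathbb R_+$ and $e_n:=(0,\dots,0,1)$.

**Lemma 4.1 (construction of Robinson stable systems).** *Let $K$ be a closed convex cone and $h(z)=A\Pi_Kz+B(z-\Pi_Kz)$, with square matrices $A,B$. Suppose that $h$ is regular at every $z\ne0$ with $h(z)\in\mathcal H_k$, and that $h^{-1}(e_n)$ has at least $d\ge1$ points. Let $k\le k'\le n$.*

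*Then there are a matrix $M$ and a convex polyhedral cone $P$, with nonempty interior and rank $k'$ at $0$, such that (1.1) with $F(x)=Mx$ is Robinson stable at $(0,0)$. For each $p\in P\setminus\{0\}$ it has at least $d$ solutions, and all solutions are $O(\|p\|)$.*

*Proof.* Regularity and regular solutions persist under perturbations of $h$ that are small in the Lipschitz norm. By compactness of the unit sphere, we may thus perturb $B$ to an invertible matrix while keeping the hypotheses. By compactness and homogeneity, for small $\theta>0$ the map $h$ is regular at every $z\neq0$ whose image lies in
$$P_0:=\{p\mid p_n\ge0,\ |p_i|\le\theta p_n\text{ for }n-k'<i<n\}.$$

In particular $h$ vanishes on no ray, so $\|h(z)\|\ge c\|z\|$ with $c>0$. Over the connected set $P_0\setminus\{0\}$, the map $h$ is a proper local homeomorphism. All its fibers there have at least $d$ points.

Suppose that there are $z_i$ and $p_i\in P_0$ with $\|z_i\|+\|p_i\|=1$ and
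$$\operatorname{dist}(z_i;h^{-1}(p_i))>i\,\|h(z_i)-p_i\|.$$
The left side is bounded, so a limit point satisfies $h(z)=p\in P_0$ and $z\ne0$. This contradicts regularity at $z$. By homogeneity, (2.1) therefore holds for $h$ on $\mathbb R^n\times P_0$.

Take $M=B^{-1}A$ and $P=B^{-1}P_0$. The normal map is $B^{-1}h$, and Lemma 2.1 applies. ∎

These systems satisfy the hypotheses of [6, Corollary 3.6]. The existence condition holds because $\Gamma(p)\ne\emptyset$ on $P$. Since $\operatorname{gph}N_K$ is a cone, the directional condition is the coderivative criterion for metric regularity at the nonzero solutions, which follows from their regularity.

We now define the correction. Fix $r\ge1$ and $\nu\ge2$, and put
$$t_i:=i/\nu\quad(1\le i\le\nu),\qquad\varphi(t):=2\nu^2t^4-t^2.$$
For $J=(j_1,\dots,j_r)\in\{1,\dots,\nu\}^r$, let $I:=\{(a,i)\mid1\le a\le r,\ i\ne j_a\}$ and $\tau_{ai}:=t_i-t_{j_a}$. The vectors $c:=(\tau_{ai}^2)$ and $q:=(\varphi(\tau_{ai}))$ in $\mathbb R^I$ have positive entries.

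Let $\mathbf 1_a$ be the indicator of group $a$. Let $w_a$ have entries $\tau_{ai}-4\nu^2\tau_{ai}^3=-\varphi'(\tau_{ai})/2$ on group $a$ and zero elsewhere. For $\eta,\Lambda>0$ put
$$S:=\mathrm{Id}+\sum_a\mathbf 1_a\mathbf 1_a^T,\qquad W:=\eta S+2\sum_aw_aw_a^T-\Lambda cq^T,\qquad b:=q-\eta\mathbf 1,$$
and
$$D_R:=\det\begin{pmatrix}W_{RR}&b_R\\-c_R^T&0\end{pmatrix}\qquad(\emptyset\ne R\subset I).\tag{4.1}$$

**Lemma 4.2 (positivity of bordered determinants).** *There are $\eta,\Lambda>0$ such that $b>0$ and $D_R>0$ for all $J$ and all nonempty $R\subset I$.*

*Proof.* Restrict all vectors and matrices to $R$. Let $Z=\sqrt2\,[w_1,\dots,w_r]$, and let $Z_A$ consist of its columns indexed by $A$. The number $D_R$ is the coefficient of $t$ in
$$\det(W+tbc^T)=\det(\eta S)\det\big(\mathrm{Id}+\eta^{-1}[c,q,Z]^TS^{-1}[tb,-\Lambda c,Z]\big).$$
Expansion in principal minors gives $D_R=\det(\eta S)(B_1+\Lambda B_2)$, where
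$$B_1=\sum_{A\subset\{1,\dots,r\}}\eta^{-1-|A|}\det\big([c,Z_A]^TS^{-1}[b,Z_A]\big),$$
$$B_2=\sum_{A\subset\{1,\dots,r\}}\eta^{-2-|A|}\det\big([c,q,Z_A]^TS^{-1}[c,b,Z_A]\big).$$

A determinant in $B_2$ vanishes if the columns of $[c,q,Z_A]$ are dependent. Otherwise it tends to a positive Gram determinant as $\eta\downarrow0$, because $b\to q$. Thus, if $c$ and $q$ are independent, $B_2>0$ for small $\eta$.

If they are dependent, then $B_2=0$ and $c$ is a positive multiple of $q$. The same reasoning gives $B_1>0$ for small $\eta$. As there are finitely many pairs $(J,R)$, we can choose first $\eta$ small and then $\Lambda$ large. ∎

Let $v=(v_{al})\in\mathbb R^{4r}$, where $1\le a\le r$ and $1\le l\le4$. For a polynomial in $t$ of degree at most four, let $\langle\cdot\rangle_a$ denote the result of replacing $t^l$ by $v_{al}$ for $l\geq1$. Define polynomials of degree at most $12$ by
$$\pi_{ai}(v):=\varphi\big(t_i-v_{a1}+4\nu^2\langle(t-v_{a1})^3\rangle_a\big)-\Lambda(t_i-v_{a1})^2\sum_{a'}\langle\varphi(t-v_{a'1})\rangle_{a'} .$$
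Put $v^J:=(t_{j_a}^l)$, and substitute $v_{al}=t_{j_a}^l+\sum_{i\ne j_a}x_{ai}(t_i^l-t_{j_a}^l)$. To first order in $x_I$, the argument of the first $\varphi$ is $\tau_{ai}-w_a^Tx_I$, and the last sum is $q^Tx_I$. Hence, up to $O(\|x_I\|^2)$,
$$(\pi_{ai}(v))_{(a,i)\in I}=q+(W-\eta S)x_I,\qquad\pi_{aj_a}(v)=0.\tag{4.2}$$

Next we build the cone. Let $\mathcal M$ be the set of monomials in $v$ of degree at most $12$. For nonzero $u=(u_0,u',u'')\in\mathbb R\times\mathbb R^{4r}\times\mathbb R^{\mathcal M\cup\{*\}}$ put
$$v(u):=\frac{4r\,u'}{\|u\|},\qquad\Phi(u):=\sum_{\pi\in\mathcal M}u_\pi\|u\|\,\pi(v(u))+C_0\frac{u_*\|u''\|^2}{\|u\|}.$$
For a unit vector $e$ write $v=v(e)$ and $\varrho=\|e''\|$. The function $\|u\|\pi(v(u))$ depends on $u''$ only through $\|u\|$, so its $u''$-gradient at $e$ is $O(\varrho)$. The $u_*$-derivative of the last term is $C_0(\varrho^2+2e_*^2-e_*^2\varrho^2)\ge C_0\varrho^2$. Fixing $C_0$ large, we obtain
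$$\Phi(e)=O(\varrho),\qquad\partial_\pi\Phi(e)=\pi(v)+O(\varrho^2),\qquad\varrho^2\le\partial_*\Phi(e)=O(\varrho^2).\tag{4.3}$$

The function $\Phi$, extended by $\Phi(0)=0$, is semialgebraic and positively homogeneous of degree two. It is smooth with bounded Hessian away from $0$. For a fixed small $\epsilon_0>0$, the function $\gamma(u):=(\|u\|^2+2\epsilon_0\Phi(u))^{1/2}$ is therefore sublinear, and positive for $u\ne0$. Set
$$K_0:=\{(\lambda,\xi)\mid\gamma(\xi)\le\lambda\}.\tag{4.4}$$
This pointed convex semialgebraic cone has smooth boundary away from the origin and depends only on $r$.

Write $\Pi_{K_0}\zeta=(\lambda,\xi)$ and $\zeta-\Pi_{K_0}\zeta=(-\lambda^*,\xi^*)$. Then $\lambda,\lambda^*\ge0$ and $\|\zeta\|=O(\lambda+\lambda^*)$. If both numbers are positive, there are unique $\alpha,\beta>0$ and a unit vector $e$ with
$$(\lambda,\xi)=\alpha(\gamma(e),e),\qquad(\lambda^*,\xi^*)=\beta\big(\gamma(e),e+\epsilon_0\nabla\Phi(e)\big).$$
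Introduce the linear forms
$$s:=\lambda-\lambda^*,\qquad\Theta(\pi):=\frac{\xi^*_\pi-\xi_\pi}{\epsilon_0},\qquad\Theta_*:=\frac{\xi_*^*-\xi_*}{\epsilon_0},\qquad\Sigma:=\sum_a\big(4r\,\xi'_{a1}-\Theta(v_{a1})\big),$$
and extend $\Theta$ linearly to all polynomials of degree at most $12$.

**Lemma 4.3 (polynomials as linear forms).** *For $\beta=1$ and $\alpha\in[1/2,2]$, put $\mathcal E:=\varrho^2+|s|\varrho$. Then, with constants depending only on $r$ and $\pi$,*
$$\Theta(\pi)=\pi(v)+O(\mathcal E),\qquad\Sigma=s\sum_av_{a1}+O(\mathcal E),\qquad\Theta_*=O(\mathcal E),\qquad\Theta_*\ge\varrho^2-C|s|\varrho .$$

*Proof.* We have $s=(\alpha-1)\gamma(e)$, $\gamma(e)=1+O(\varrho)$, and $(\xi^*-\xi)/\epsilon_0=\nabla\Phi(e)-(\alpha-1)e/\epsilon_0$. Also $4r\,\xi'=\alpha v$. Now use (4.3). ∎

**Theorem 4.4 (sharpness of the multiplicity bound).** *Let $k\ge3$ and $r=\lfloor(k-1)/2\rfloor$, and let $K_0$ be the cone (4.4). For every $N\ge2r$ there are a matrix $M$ and a convex polyhedral cone $P$, with nonempty interior and rank $k$ at $0$, such that*
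$$p\in Mx+N_{K_0\times\mathbb R^N_+}(x),\qquad p\in P,$$
*is Robinson stable at $(0,0)$ and has multiplicity at least $\lfloor N/r\rfloor^r$.*

*Proof.* We verify the hypotheses of Lemma 4.1 for $\mathcal H_{2r+1}$. We may assume $N=r\nu$, since each surplus variable $z_i$ can be given its own unrestricted component $z_i$ of $h$.

*Step 1: the system.* The variables are $\zeta$ and $z=(z_{ai})\in\mathbb R^{r\nu}$. Write $x=z^+$, $y=z^-$, and
$$m_{al}:=\sum_it_i^lx_{ai},\qquad E_{ai}:=\eta x_{ai}-y_{ai}+\Theta(\pi_{ai}),\qquad\Delta(v):=\sum_a\sum_{l=2}^4(v_{al}-v_{a1}^l)^2,$$
$$G:=\Theta\Big(\sum_av_{a1}^2-\Delta\Big)-\sum_am_{a2}+2\omega\Sigma-\omega^{3/2}\Theta_* .$$
Here $\eta$ and $\Lambda$ come from Lemma 4.2. The positive constants $\omega,\epsilon,\delta$ will be chosen in this order. The components of $h$, with $a=1,\dots,r$, are:

- **(A)** $E_{ai}-E_{a1}$ for $i=2,\dots,\nu$;
- **(B)** $s$, $\xi''$, and $m_{al}-\Theta(v_{al})$ for $l=2,3,4$;
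- **(C)** $m_{a0}-\Theta(1)$ and $m_{a1}-\Theta(v_{a1})-\omega s$;
- **(D)** $G+\epsilon m_{10}-\delta\sum y_{ai}$.

There are $r\nu-r$ components in (A) and $\dim\zeta+r$ in (B)–(D), so $h$ is square. It has the form required in Lemma 4.1. The inclusion $h\in\mathcal H_{2r+1}$ says that (C) vanishes and (D) is nonnegative.

*Step 2: location of the solutions.* The constants in this step are independent of $\omega\ge1$. Suppose that (C) vanishes. Since $0\le m_{11}\le m_{10}$, we get
$$\omega|s|\le C(\lambda+\lambda^*).$$
If $\zeta=0$, then $x=0$, and nonnegativity of (D) forces $y=0$. If $\zeta\ne0$ and $\omega$ is large, then $\lambda/\lambda^*\in[1/2,2]$, and we may scale so that $\beta=1$.

Let $\mathcal Z$ be the compact set of pairs $(\zeta,x)$ with $x\ge0$ and $\beta=1$ at which (C) vanishes. On $\mathcal Z$ the number $\sigma:=\omega s$ is bounded independently of $\omega$. Put $\theta_a:=v_{a1}+\sigma$. By Lemma 4.3, $m_{a0}=1+O(\mathcal E)$ and $m_{a1}=\theta_a+O(\mathcal E)$, so
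$$\mathcal V:=\sum_{a,i}x_{ai}(t_i-\theta_a)^2=\sum_a(m_{a2}-\theta_a^2)+O(\mathcal E).$$
The same lemma gives
$$G=-\mathcal V-r\sigma^2-\Delta(v)-\omega^{3/2}\Theta_*+O(\omega\varrho^2+|\sigma|\varrho).$$
The last two terms sum to at most $-\omega^{3/2}\varrho^2+C(\omega\varrho^2+\omega^{1/2}|\sigma|\varrho)$. For large $\omega$ this is at most $\sigma^2/2-\varrho^2$. Fixing such an $\omega$, we obtain
$$G\le-\mathcal V-\tfrac12\sigma^2-\Delta(v)-\varrho^2\quad\text{on }\mathcal Z.\tag{4.5}$$

The zeros of $G$ on $\mathcal Z$ are therefore exactly the points where, for some $J$,
$$s=0,\qquad e''=0,\qquad v=v^J,\qquad x_{aj_a}=1\ \text{ for all }a,\qquad x_I=0.$$
Call them *base points*. There are two for each $J$, distinguished by the sign of $e_0$, which is nonzero since $\|v^J\|<4r$.

Every nonzero solution of $h\in\mathcal H_{2r+1}$ has, after scaling, its pair $(\zeta,x)$ in
$$\mathcal Z_\epsilon:=\{(\zeta,x)\in\mathcal Z\mid G+\epsilon m_{10}\ge0\}.$$
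These compact sets shrink to the base points as $\epsilon\downarrow0$.

*Step 3: cells with $R\ne\emptyset$.* Near a base point, $(\beta,s,v,e'')$ are smooth coordinates for $\zeta$, and the entries of $x_J:=(x_{aj_a})_a$ are positive. Only the variables $z_I$ produce kinks. The cell determinants depend continuously on $\zeta,\epsilon,\delta$ and do not depend on $y$.

We compute them at the base point for $\epsilon=\delta=0$. By row operations, replace (A) with $E_{ai}-E_{aj_a}$, $(a,i)\in I$. By Lemma 4.3 and homogeneity, $\Theta(\pi)$ agrees with $\beta\pi(v)$ to first order. The linearized equations (B) and (C) are thus equivalent to the linearizations of
$$s=0,\qquad e''=0,\qquad m_{a0}=\beta,\qquad m_{al}=\beta v_{al}\quad(1\le l\le4).$$
They determine the increments of $s,e'',x_J,v$ from those of $x_I,\beta$. The corresponding block of the Jacobian is invertible and independent of the cell.

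Eliminate these increments. By (4.2), the differentials of (A) and (D) become
$$W\,dx_I-dy_I+b\,d\beta\qquad\text{and}\qquad d\sum_a\beta(v_{a1}^2-v_{a2})=-c^Tdx_I .\tag{4.6}$$
The determinant of a cell $R\ne\emptyset$ is consequently $C_JD_R$, where $C_J\ne0$ depends only on the base point. By Lemma 4.2 it has the sign of $C_J$. For small $\epsilon$, it keeps this sign on the part of $\mathcal Z_\epsilon$ near the base point.

*Step 4: the cell $R=\emptyset$.* This cell is active only where $x_I=0$. Keep $\delta=0$, and let $\Psi$ be the vector of components (B) and (C). On this cell, $\Psi$, $G$ and $m:=m_{10}$ depend only on $(\zeta,x_J)$.

The elimination in Step 3 gives $dm=d\beta$. Hence $(\Psi,m)$ are local coordinates for $(\zeta,x_J)$, and replacing (D) by $m$ gives determinant $C_J$ at the base point. It remains to show that $\partial_m(G+\epsilon m)>0$ in these coordinates.

Restrict to the subspace where (C) vanishes. By homogeneity, $G=-m\chi(\Psi/m)$ with $\chi$ smooth and $\chi(0)=0$. Near the base point, (4.5) bounds $-G$ below by a positive multiple of $s^2+\varrho^2+\|v-v^J\|^2$, while $x_{aj_a}=1+O(\mathcal E)$. Thus $\chi$ has a nondegenerate minimum at $0$. Its Taylor expansion gives
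$$\partial_mG=\langle\nabla\chi(\psi),\psi\rangle-\chi(\psi)=\tfrac12\langle\nabla^2\chi(0)\psi,\psi\rangle+O(\|\psi\|^3)\ge0$$
for small $\psi=\Psi/m$. For small $\epsilon>0$, this cell determinant therefore has the sign of $C_J$ at all nearby points of $\mathcal Z_\epsilon$ with $x_I=0$.

*Step 5: conclusion.* Fix such an $\epsilon$ for all base points. By compactness, the signs found in Steps 3 and 4 persist for small $\delta>0$. Lemma 2.3 and homogeneity show that $h$ is regular at every nonzero solution of $h\in\mathcal H_{2r+1}$.

At a base point choose $y_I=b>0$. Then $E_{ai}=\eta$ for all $a,i$, so (A)–(C) vanish. Component (D) equals $\epsilon-\delta\mathbf 1^Tb$, which is positive for small $\delta$. Rescaling yields $2\nu^r$ distinct points of $h^{-1}(e_n)$, and Lemma 4.1 completes the proof. ∎

## 5. Applications to Standard Cones

If we allow a larger rank, any nonpolyhedral semialgebraic cone can replace the special cone (4.4). The proof extracts squares from a smooth nonlinearity, a familiar device in the approximation theory of neural networks [11]. In this section $r=1$, and we drop the index $a$.

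**Theorem 5.1 (unbounded multiplicity for arbitrary nonpolyhedral cones).** *There is an absolute constant $\ell$ with the following property. Let $K_1\subset\mathbb R^{n_1}$ be a nonpolyhedral closed convex semialgebraic cone, and let $N\ge2$. Then some system (1.1) with $K=K_1^\ell\times\mathbb R^N_+$, linear $F$, and a polyhedral cone $P$ of rank $\ell n_1+1$ is Robinson stable at $(0,0)$ and has at least $N$ solutions of size $O(\|p\|)$ for each $p\in P\setminus\{0\}$.*

*Proof.* The semialgebraic map $\Pi_{K_1}$ is $C^2$ on each of finitely many open connected sets with dense union. If it were affine on each of them, it would be piecewise affine, and its range $K_1$ would be polyhedral. Hence there are $\zeta_0,\zeta_1,\zeta_2$ such that $\Pi_{K_1}$ is $C^2$ near $\zeta_0$ and
$$\psi(t):=\langle\zeta_2,\Pi_{K_1}(\zeta_0+t\zeta_1)\rangle\quad\text{satisfies}\quad\psi''(0)=2.$$

Take $\nu=N$, and keep $\eta$, $\pi_i$ and $m_l$ from Section 4. Let $A$ be a linear form in $x$ and the projections of cone variables already introduced. Attach to it a new variable $\zeta\in\mathbb R^{n_1}$ and the equation
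$$\zeta-m_0\zeta_0-\rho A\zeta_1=0,\tag{5.1}$$
where $\rho>0$ is small. When (5.1) holds and $x\ne0$, the linear form
$$\rho^{-2}\big(\langle\zeta_2,\Pi_{K_1}\zeta\rangle-\psi(0)m_0-\rho\psi'(0)A\big)$$
equals $m_0\psi_\rho(A/m_0)$, where $\psi_\rho(t)\to t^2$ in $C^1$ on bounded sets as $\rho\downarrow0$.

Products are differences of squares. So a fixed number $\ell$ of these steps yields linear forms $\Theta^\rho(\pi)$ for all polynomials $\pi$ of degree at most $12$ in $v=(m_1,\dots,m_4)/m_0$. On the solutions of (5.1), they equal $m_0\pi^\rho(v)$, with $\pi^\rho\to\pi$ in $C^1$ on bounded sets.

Let $h$ consist of the differences $E_i-E_1$, where $E_i=\eta x_i-y_i+\Theta^\rho(\pi_i)$, followed by the left sides of (5.1) and by
$$\Theta^\rho(v_1^2)-m_2+\epsilon m_0-\delta\sum_iy_i .$$
Suppose that $h\in\mathcal H_{\ell n_1+1}$. If $x=0$, then all cone variables vanish successively, and $y=0$. Otherwise scale to $m_0=1$. The equations (5.1) have a unipotent Jacobian in the cone variables, so these variables can be eliminated from the cell determinants.

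Consider first the reduced system with $\pi$ in place of $\pi^\rho$, and with $\delta=0$. On the simplex $m_0=1$, the variance $v_2-v_1^2$ vanishes only at the vertices. At vertex $j$, the computation (4.6) gives determinant $C_jD_R$ for $R\ne\emptyset$ and $\epsilon=0$. The empty cell is active only at the vertex itself, and its determinant is $C_j\epsilon$.

Choose $\epsilon>0$ so small that the points of variance at most $2\epsilon$ lie near the vertices and all active determinants near vertex $j$ have the sign of $C_j$. Then choose $\delta>0$ small, and finally $\rho>0$ small. The signs persist, and every scaled solution has variance at most $2\epsilon$. Lemma 2.3 gives the required regularity.

At each vertex the equations $E_i=E_1$ are solved by $y_I=b+o(1)>0$, and the last component of $h$ is positive. Lemma 4.1 now applies with $d=N$. ∎

For second-order cones there is a much smaller explicit system.

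**Example 5.2 (two Lorentz cones and rank seven).** Let $L\subset\mathbb R^3$ be the Lorentz cone. We show that the conclusion of Theorem 5.1 holds for $K=L\times L\times\mathbb R^N_+$ with rank $7$.

After a linear change of coordinates, $\operatorname{gph}N_L$ consists of the pairs $(U,V)$ of points of the cone $\{U\mid U_0,U_2\ge0,\ U_1^2\le U_0U_2\}$ that satisfy
$$U_0V_2-2U_1V_1+U_2V_0=0.$$
For $U_0,V_0>0$, these are exactly the pairs of geometric progressions with a common ratio. They are smoothly parameterized by $U_0,U_1,V_0$.

Put $m_l=\sum_ii^lx_i$, and impose on two pairs $(U,V)$ and $(U',V')$ the six equations
$$U_0=m_0,\quad U_1=m_1,\quad V_0=m_2,\quad U_0'=m_1,\quad U_1'=U_2,\quad V_0'=4m_3+3U_2'.\tag{5.2}$$
For $x\ne0$ this triangular system determines both pairs, and all ratios equal $\vartheta=m_1/m_0$. The linear forms
$$\mu_3:=m_3-3V_1+2U_2',\qquad\mu_4:=m_4-V_1'+6V_2$$
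then equal the central moments $\sum_ix_i(i-\vartheta)^l$ for $l=3,4$.

Let $h$ consist of the differences $E_i-E_1$, where
$$E_i:=\eta x_i-y_i+\sum_l(i-l)^4x_l+8i\mu_3,$$
followed by the residuals of (5.2) and by $\epsilon m_0-\mu_4-\delta(V_2'+\sum_iy_i)$.

If $h\in\mathcal H_7$ and $x=0$, then (5.2) and complementarity force all cone entries except $V_2,V_2'$ to vanish. The last component then gives $V_2=V_2'=0$ and $y=0$.

On the simplex, $\mu_4$ vanishes only at the vertices. At vertex $j$, put $\tau_i=i-j$. The linearization has the form $W\,dx_I-dy_I+b\,dm_0$ and $-c^Tdx_I$, as in (4.6), with
$$c_i=\tau_i^4,\qquad b=c-\eta\mathbf 1,\qquad W_{il}=\eta S_{il}+6\tau_i^2\tau_l^2+4(\tau_i\tau_l^3-\tau_i^3\tau_l).$$
By the argument of Theorem 5.1, with $\mu_4$ in place of the variance, it suffices to show that the determinants (4.1) are positive for small $\eta$.

Restrict to $R\neq\emptyset$. The symmetric part of $W$ is positive definite, so $\det W>0$. Let $W^Tu=c$ and $\hat u_l:=\sum_iu_i\tau_i^l$. Then
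$$D_R/\det W=u^Tb=\eta\big(\|u\|^2+\hat u_0^2-\hat u_0\big)+6\hat u_2^2 .$$
Suppose that this is nonpositive along a sequence $\eta\downarrow0$. Then $u$ is bounded, $\hat u_0\ge0$, and $\hat u_2\to0$. For a limit point $u$, the equation $W^Tu=c$ gives
$$\tau_l^3=4\hat u_1\tau_l^2-4\hat u_3\qquad(l\in R).$$
Multiplying by $u_l$ and summing yields $\hat u_3(1+4\hat u_0)=0$. Hence $\hat u_3=0$ and $\tau_l=4\hat u_1$ for all $l\in R$, so $R$ is a singleton. Now $\hat u_2=0$ forces $u=0$ and then $\tau_l=0$, a contradiction.

## 6. Concluding Remarks

At boundary parameters, Robinson stability cannot be strengthened even to a bound on the number of solutions in terms of $K_0$ and the rank $k$. This remains so under the first-order conditions of [6]. For the sets (1.2) with $K_0$ semialgebraic and $C^2$-cone reducible, the best general bound has order $N^{\lfloor(k-1)/2\rfloor}$.

Three questions remain open:

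1. The sharp exponent is attained by a specially constructed cone. For $K_0=L\times L$, our results place the first rank with unbounded multiplicity between $3$ and $7$.
2. The matrices $M$ are not required to be symmetric. The upper bound covers KKT systems, but we have not shown that they attain it.
3. The upper bound uses $\operatorname{int}P\ne\emptyset$ and does not cover lower-dimensional parameter sets.
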